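# ON THE KOMLÓS–MAJOR–TUSNÁDY THEOREM FOR WEIGHTED EMPIRICALS AND FOR SUMS WITH BOUNDED MINORS

Claude

*Autonomous unpublished manuscript*

For $n$ independent random vectors with values in a set whose $k\times k$ minors are at most $\Delta^k$ in absolute value for every $k$, we couple the centered sum with a Gaussian vector of the same covariance. In each coordinate the error exceeds $C\Delta\{(t\log 2n)^{1/2}+t\}$ with probability at most $2e^{-t}$, where $C$ is absolute. For weighted empiricals of independent real variables this gives the exact order of the best expected uniform error, in the worst case over the distributions. It is $\sum_k w_{(k)}/k$, where $w_{(1)}\ge w_{(2)}\ge\cdots$ are the absolute weights. For bounded weights and arbitrary independent observations in $R^d$, the uniform error is $O((\log n)^d)$, and it is $O((\log n)^{d+1})$ for all partial sums at once. These last two exponents are not claimed to be optimal, except for the first when $d=1$.

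*AMS subject classifications.* Primary 60F17; Secondary 60F15, 62G30.

*Key words and phrases.* Strong approximation, weighted empiricals, non-identically distributed observations, determinant bound, hypercontractivity.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $R^d$ with distribution functions $F_1,\dots,F_n$. For real numbers $w_1,\dots,w_n$ put
$$Z_N(x)=\sum_1^N w_j\big(I_{[X_j\le x]}-F_j(x)\big),\qquad G_N(x)=\sum_1^N w_jW_j(x).$$
Here the $W_j$ are independent centered Gaussian processes, continuous from above, with covariances $F_j(x\wedge y)-F_j(x)F_j(y)$. Throughout, $C$ is an absolute constant which may change from line to line.

For $d=1$, Singh (1975) bounded $\max_{N\le n}\sup_x|Z_N(x)|$. He asked whether the exponential inequality and the iterated logarithm bound of the identically distributed case survive when the $F_j$ differ. They do (Bretagnolle (1981), Marcus and Zinn (1984)). For identical $F_j$ and $w_j\equiv1$, however, much more is known. Komlós, Major and Tusnády (1975) constructed a coupling with
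$$P\big[\sup_x|Z_n(x)-G_n(x)|>C(\log 2n+t)\big]\le e^{-t},\qquad t\ge0,\tag{1}$$
and another with error $O((\log n)^2)$ for all $N\le n$ at once. Their construction splits counts into conditionally binomial parts, a structure which is lost when the weights or the distributions differ.

In higher dimensions, the error $O((\log n)^2)$ is known for uniform observations in the square (Tusnády (1977), Castelle and Laurent-Bonvalot (1998)). For a general common law in $R^d$, the published bounds known to us grow like a power of $n$. An example is the bound $n^{1/3}$, up to logarithms, of Dedecker, Merlevède and Rio (2014). Recent accounts are in Cattaneo and Yu (2024) and Cattaneo, Masini and Underwood (2026).

We show that (1) needs only independence and a bound on determinants. For a finite set $T$ and $K\subset R^T$, let
$$\delta_k(K)=\sup\big\{|\det(\phi_a(x_b))_{a,b\le k}|^{1/k}:\ \phi_a\in K,\ x_b\in T\big\}.$$

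**THEOREM 1.** *Let $\xi_1,\dots,\xi_n$ be independent random vectors with values in $K$, and suppose that*
$$\delta_k(K)\le\Delta\max(1,k/n)^{1/4}\qquad\text{for all }k\ge1.$$
*Then $S=\sum_1^n(\xi_j-E\xi_j)$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that*
$$E\exp\Big\{\lambda\,\frac{S(x)-G(x)}{C\Delta}\Big\}\le(2n)^{\lambda^2}\qquad(x\in T,\ |\lambda|\le1).\tag{2}$$
*In particular, for $t\ge0$,*
$$P\big[\max_x|S(x)-G(x)|>C\Delta(\log(4n|T|)+t)\big]\le e^{-t}.\tag{3}$$

Nothing is assumed about the covariances, and (2) does not involve the dimension $|T|$. On the line the theorem gives the exact worst-case order for every choice of weights. Let $w_{(1)}\ge\dots\ge w_{(n)}$ be the ordered $|w_j|$, and put $\Lambda(\mathbf w)=\sum_1^n w_{(k)}/k$.

**THEOREM 2.** *Let $d=1$. For any weights and any $F_1,\dots,F_n$ there is a coupling with*
$$P\big[\sup_x|Z_n(x)-G_n(x)|>C(\Lambda(\mathbf w)+w_{(1)}t)\big]\le e^{-t},\qquad t\ge0.\tag{4}$$
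*Conversely, for any weights there are $F_1,\dots,F_n$ such that every coupling has $E\sup_x|Z_n(x)-G_n(x)|\ge\Lambda(\mathbf w)/C$.*

**THEOREM 3.** *Let $d\ge1$ and $|w_j|\le1$. For any $F_1,\dots,F_n$ there is a coupling with*
$$P\big[\sup_x|Z_n(x)-G_n(x)|>C_d(\log2n)^{d-1}(\log2n+t)\big]\le e^{-t},\tag{5}$$
*and a coupling with*
$$P\big[\max_{N\le n}\sup_x|Z_N(x)-G_N(x)|>C_d(\log2n)^{d}(\log2n+t)\big]\le e^{-t},\tag{6}$$
*for all $t\ge0$, where $C_d$ depends only on $d$. For an infinite sequence with $|w_j|\le1$ there is a coupling with $\sup_x|Z_n(x)-G_n(x)|=O((\log n)^{d+1})$ w.p. 1.*

For $d=1$, therefore, both empirical approximations of Komlós, Major and Tusnády hold for arbitrary bounded weights and arbitrary distributions.

## 2. Proof of Theorem 1

For random vectors $U,V$ in $R^T$, let $\varrho_n(U,V)$ be the infimum of those $a>0$ for which some coupling of their laws satisfies
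$$E\exp\{\lambda(U(x)-V(x))/a\}\le(2n)^{\lambda^2}\qquad(x\in T,\ |\lambda|\le1).$$
This quantity is homogeneous, and it obeys the triangle inequality by gluing and convexity. A bound on it is preserved by adding a common independent vector, by finite mixing, and by weak limits (tightness and Fatou's lemma). Also
$$\varrho_n\le(\log 2N/\log 2n)^{1/2}\varrho_N\qquad(N\ge n).\tag{7}$$

The letters $\epsilon$ and $\gamma$ denote independent fair signs and standard normal variables, or vectors of them. Call a finite set $\Theta\subset R^n$ *admissible* if all minors of the matrix whose rows are its elements have absolute value at most 1. Restriction $\theta\mapsto\theta_J$ to a set $J$ of coordinates preserves admissibility. We deduce the theorem from two lemmas.

**LEMMA 1.** *If $\Theta\subset R^n$ is admissible, then $\epsilon,\gamma\in R^n$ can be coupled so that*
$$Ee^{\lambda\langle\theta,\epsilon-\gamma\rangle}\le(2n)^{C\lambda^2}\qquad(\theta\in\Theta,\ |\lambda|\le1/C).$$

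**LEMMA 2.** *Let $\sigma>0$.*

(a) *Let $\zeta_1,\dots,\zeta_n$ be i.i.d., centered and finitely valued in $R^2$, and let $\gamma_j\in R^2$ be independent of them. Let $\Phi_j:T\to R^2$ be such that $\{(\langle u,\Phi_j(x)\rangle)_{j\le n}:x\in T\}$ is admissible for each unit vector $u$. Then $\sum_j\langle\zeta_j+\sigma\gamma_j,\Phi_j\rangle$ is within $\varrho_n$-distance $C'$ of a centered Gaussian vector. Here $C'$ depends only on $\sigma$ and the law of $\zeta_1$.*

(b) *If $\Theta\subset R^n$ is admissible, there are a set $J$ with $|J|\ge n/2$ and a coupling of $y=\epsilon_J+\sigma\gamma_J$ with $\tilde y\sim N(0,(1+\sigma^2)I)$ such that*
$$E\exp\{|\langle\theta_J,y-\tilde y\rangle|/C'\}\le4\qquad(\theta\in\Theta).$$
*Here $C'$ depends only on $\sigma$.*

**Deduction of the theorem.** Determinants are multilinear, so $\delta_k(K)$ is unchanged when $K$ is replaced by its absolutely convex hull. We make this replacement. Since $K$ is bounded, weak approximation allows us to assume that the $\xi_j$ are finitely valued.

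Let $U=\sum_1^N\eta_j$, where the $\eta_j$ are independent and finitely valued in an absolutely convex set $K'$ with $\delta_k(K')\le1$ for $k\le N$. We claim that, for independent copies $U',U'',U'''$,
$$\varrho_N\big(U,\ \tfrac23U'+\tfrac23U''-\tfrac13U'''\big)\le C.\tag{8}$$

Take three independent copies $\eta_{j1},\eta_{j2},\eta_{j3}$ of each $\eta_j$ and condition on them. For a random vector $c\in R^3$ let $U(c)=\sum_{j,i}c_{ji}\eta_{ji}$, where the $c_j$ are independent copies of $c$. Write $c\approx c'$ if $\varrho_N(U(c),U(c'))\le C$.

If $|u|\le1$, then $\sum_iu_i\eta_{ji}\in2K'$. By Lemma 1, an independent summand $\epsilon u$ of $c$ may therefore be replaced by $\gamma u$, or conversely, without changing $c$ up to $\approx$. This may also be done conditionally on a finitely valued variable.

Start with $c$ uniform on the basis vectors $e_1,e_2,e_3$. Given a uniformly chosen pair $\{i,i'\}$, we can write $c=\frac12(e_i+e_{i'})+\frac12\epsilon(e_i-e_{i'})$. Replace $\epsilon$ by a standard normal variable, and then replace that by $(3\epsilon'+4\epsilon'')/5$. The result is uniform on the twelve permutations of $(\frac35,\frac25,0)$ and $(\frac65,-\frac15,0)$. Equivalently, it is a uniformly chosen cyclic permutation of
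$$(\tfrac15,\tfrac15,\tfrac35)+\epsilon_1u+\epsilon_2v,\qquad u=\tfrac1{10}(1,-1,0),\quad v=\tfrac1{10}(3,3,-6).$$
Given the permutation, replace $\epsilon_1$ by $\gamma_1$. In two steps, replace $\epsilon_2$ by $(26/27)^{1/2}\epsilon_2+27^{-1/2}\gamma_2$. Since $u\perp v$ and $|u|^2=|v|^2/27=1/50$, we obtain
$$c\approx \bar e+\zeta+50^{-1/2}\gamma,\qquad \bar e=(\tfrac13,\tfrac13,\tfrac13).$$
Here $\gamma$ is standard normal in the plane $\bar e^\perp$, and $\zeta$ is an independent centered vector in that plane with a fixed finitely supported law.

By Lemma 2(a), $U(c)$ is within distance $C$ of a law symmetric about $U(\bar e)$. Reflection gives $c\approx2\bar e-c$, and the latter is a random permutation of $(\frac23,\frac23,-\frac13)$. Removing the conditioning proves (8).

Now put $S_0=S$ and $S_{r+1}=\frac23S_r'+\frac23S_r''-\frac13S_r'''$. Each $S_r$ has the covariance of $S$ and is a sum of $3^rn$ independent centered vectors in $2(2/3)^rK$. By Lindeberg's theorem, $S_r\to G$ in law. By (7) and (8),
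$$\varrho_n(S_r,S_{r+1})\le C(1+r)^{1/2}\big(\tfrac23\,3^{1/4}\big)^r\Delta .$$
These bounds have sum at most $C\Delta$, which gives (2). A union bound gives (3). ∎

The proofs of Lemmas 1 and 2 rest on two facts about matrices. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**LEMMA 3.** *Let $\Theta\subset R^n$ be admissible, $0<p_1\le\dots\le p_n$ and $m>0$. There is an upper triangular $M$ with $\|M\|\le2$, $\|M\|_F^2\le2m$ and*
$$\sum_jp_j\langle\theta,e_j-Me_j\rangle^2\le\frac2m\sum_jp_j\qquad(\theta\in\Theta).\tag{9}$$

**PROOF.** Normalize $\sum p_j=1$. The permitted matrices form a compact convex set, and the left side of (9) is convex in $M$. By the minimax theorem it suffices to obtain (9) on average under any given probability $\mu$ on $\Theta$.

Let $A=(\mu_\theta^{1/2}\theta_jp_j^{1/2})_{\theta,j}$. The $k$th elementary symmetric function of a probability vector is at most $1/k!$. The Cauchy–Binet formula thus gives
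$$\det(I+m^2A^TA)\le\sum_k m^{2k}/(k!)^2\le e^{2m}.$$
By Cholesky factorization there is an upper triangular $R$ with positive diagonal and $R^T(I+m^2A^TA)R=I$. Then $\|R\|\le1$. Taking traces,
$$\|I-R\|_F^2+m^2\|AR\|_F^2=2\sum_j(1-R_{jj})\le-2\sum_j\log R_{jj}\le2m.$$

Set $M_{ij}=(p_i/p_j)^{1/2}(I-R)_{ij}$. By triangularity, $M$ is the entrywise product of $I-R$ with $(\exp\{-\frac12|\log p_i-\log p_j|\})_{i,j}$. The latter matrix is positive semidefinite with unit diagonal, so this operation increases neither norm. Finally, the $\mu$-average of the left side of (9) equals $\|AR\|_F^2\le2/m$. ∎

Let $L$ be the least positive integer with $2^L\ge n$. Given matrices $M_0=0,M_1,\dots,M_L=I$, put $h_{jl}=M_le_j$ and
$$A_{jl}=h_{jl}h_{jl}^T+\tfrac12\big(h_{jl}h_{j,l-1}^T+h_{j,l-1}h_{jl}^T\big)+h_{j,l-1}h_{j,l-1}^T,$$
$$B_j(\theta)=\sum_{l=1}^L\langle\theta,h_{jl}-h_{j,l-1}\rangle A_{jl}.$$
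Telescoping the identity $a^3-b^3=(a-b)(a^2+ab+b^2)$ for directional derivatives gives
$$\partial_j^3=\sum_{l=1}^L\langle A_{jl},\nabla^2\rangle\,\partial_{h_{jl}-h_{j,l-1}}.\tag{10}$$

**LEMMA 4.** *Let $\Theta\subset R^n$ be admissible, and write $B=\sum_j\beta_jB_j(\theta)$. For each of the following statements there is a choice of the $M_l$ which makes it true for all $\theta\in\Theta$ and all $\beta\in[-1,1]^n$.*

(a) *$\|B\|\le C$ and $\|B\|_F^2\le CL$.*

(b) *$\|B\|\le C$ and $\sum_{j\in J}\|B_j(\theta)\|_F^2\le C$. Here $J$ is a fixed set with $|J|\ge n/2$, and $h_{jl}$ is supported in $J$ whenever $j\in J$.*

**PROOF.** *Choice of the matrices.* Let $\mathcal M$ be the compact convex set of sequences with $M_0=0$, $M_L=I$, $\|M_l\|\le2$ and $\|M_l\|_F^2\le2^{l+1}$. On $\mathcal M$ define the positive continuous functions
$$q_{jl}=2^{l-L}+|M_le_j|^2+\sum_{k\le l}2^{(l-k)/2}|M_k^TM_le_j|^2,$$
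$$p_{jl}=\sum_{k=0}^L4^{-|k-l|}q_{jk},\qquad t_j=\sum_{l=0}^L2^{(L-l)/2}p_{jl}.$$
Since $\|M_k^TM_l\|_F^2\le2^{k+3}$, there is an absolute $C_0$ such that
$$\sum_jp_{jl}\le C_02^l,\qquad\sum_jt_j\le C_0n,\qquad\tfrac14\le p_{j,l+1}/p_{jl}\le4.\tag{11}$$

Fix a point of $\mathcal M$ and a level $l$. For a matrix $M$ write $r_j=\langle\theta,e_j-Me_j\rangle$, and consider the following requirements, for all $\theta\in\Theta$.

(A) $\sum_jp_{jl}r_j^2\le12C_0$.

(B) $\sum_{j:\,s<p_{jl}<4s}p_{jl}r_j^2\le12C_0$ for every $s>0$. Moreover $M_{ij}=0$ unless $t_i\le t_j$ and $\frac12\le p_{il}/p_{jl}\le2$.

Each can be met with $\|M\|\le2$ and $\|M\|_F^2\le2^{l+1}$. For (A), reorder the coordinates and apply Lemma 3 with $m=2^l$.

For (B), take $M$ block diagonal over the dyadic classes $Q=\{j:2^a\le p_{jl}<2^{a+1}\}$, $a$ an integer. Order $Q$ by increasing $t_j$, and apply Lemma 3 on $Q$ with equal weights and $m=\sum_Qp_{jl}/C_0$. This gives $\sum_Qp_{jl}r_j^2\le4C_0$, and an interval $(s,4s)$ meets at most three classes. At levels $0$ and $L$, the matrices $0$ and $I$ meet both requirements.

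Thus either requirement defines a correspondence from $\mathcal M$ to itself with nonempty convex values. Its graph is closed. For (B) this holds because the conditions which put an index in the sum, or force an entry to vanish, are strict inequalities. By Kakutani's theorem there is a sequence in which every $M_l$ meets the requirement defined by that same sequence. We use (A) for (a) and (B) for (b).

*Bounds on $B$.* Put $\psi_{jl}=\langle\theta,h_{jl}-h_{j,l-1}\rangle$ and $D_l=\operatorname{diag}(\beta_j\psi_{jl})$. In case (A) regard all indices as one class. In case (B) use the dyadic classes of level $l$. The requirements at levels $l-1$ and $l$, with (11), give
$$\sum_{j\in Q}p_{jl}\psi_{jl}^2\le C\qquad\text{for every class }Q.\tag{12}$$

Let $a\in\{l-1,l\}$ and $k\le a$. Since $q_{ja}\le4p_{jl}$, the columns of $M_aD_l$ in one class have total squared length at most $C$. For $M_k^TM_aD_l$ the corresponding bound is $C2^{-(l-k)/2}$.

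In case (B), the support condition and (11) show that a row of the first matrix has nonzero entries in at most $C$ classes. For a row of the second the number is at most $C(1+l-k)$. Applying the Cauchy–Schwarz inequality in each row, we get
$$\|M_aD_l\|\le C,\qquad\|M_k^TM_aD_l\|\le C2^{-(l-k)/8}.\tag{13}$$
In case (A), (13) holds even in Frobenius norm.

Now $B=\sum_lB^{(l)}$, where the symmetric matrix $B^{(l)}$ is a fixed combination of the four matrices $M_aD_lM_b^T$ with $a,b\in\{l-1,l\}$. For $k<l$, the product $B^{(k)}B^{(l)}$ is a combination of terms
$$(M_{b'}D_k)(M_{a'}^TM_aD_l)M_b^T,\qquad a',b'\in\{k-1,k\}.$$
So (13) gives $\|B^{(k)}B^{(l)}\|\le C2^{-|k-l|/8}$, and this also holds for $k=l$. The Cotlar–Stein lemma yields $\|B\|\le C$. In case (A) the same bound holds for $|\operatorname{tr}B^{(k)}B^{(l)}|$, and summing gives $\|B\|_F^2\le CL$.

*The set $J$.* In case (B) put $J=\{j:t_j\le2C_0\}$. Then $|J|\ge n/2$ by (11), and the support assertion follows from (B). On $J$ we have $p_{jl}\le C2^{-(L-l)/2}$. Summing (12) over the dyadic classes which meet $J$ gives
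$$\sum_{j\in J}p_{jl}^2\psi_{jl}^2\le C2^{-(L-l)/2}.$$
Since $\|A_{jl}\|_F\le Cp_{jl}$, Minkowski's inequality gives
$$\Big(\sum_{j\in J}\|B_j(\theta)\|_F^2\Big)^{1/2}\le C\sum_l2^{-(L-l)/4}\le C.\qquad∎$$

**PROOF OF LEMMA 2.** We use the superposition principle (Ambrosio, Gigli and Savaré (2008), Theorem 8.2.1). It states that a weakly continuous family of laws solving the continuity equation, with a square integrable velocity field, is the family of marginals of a random integral curve of that field.

Suppose that $Y_s$, $0\le s\le1$, have weakly continuous laws, that $\sup_sE|V_s|^2<\infty$, and that
$$\frac d{ds}Ef(Y_s)=E\langle V_s,\nabla f(Y_s)\rangle\qquad(f\in C_c^\infty).\tag{14}$$
Apply the principle to the field $E[V_s\mid Y_s]$ and use Jensen's inequality twice. This gives one coupling of $Y_0$ and $Y_1$ such that
$$E\Psi(Y_1-Y_0)\le\int_0^1E\Psi(V_s)\,ds\qquad\text{for all convex }\Psi\ge0.\tag{15}$$

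First consider one centered, finitely valued $\zeta$ in $R$ or $R^2$, with covariance $\Sigma$. Put $b=s^{1/2}$ and $z_s=b\zeta+N_s$, where $N_s$ is an independent centered normal vector with covariance $(1-s)\Sigma+\frac12\sigma^2I$. Then
$$\frac d{ds}Ef(z_s)=\frac1{2b}E\langle\zeta,\nabla f(z_s)\rangle-\frac12E\langle\Sigma,\nabla^2f(z_s)\rangle .$$
Expand both terms about $N_s$. The first and second derivatives cancel, leaving
$$\frac b2\int_0^1E\big\langle(1-v)\zeta^{\otimes3}-\zeta\otimes\Sigma,\ \nabla^3f(vb\zeta+N_s)\big\rangle\,dv.\tag{16}$$

Each value of $vb\zeta$ lies in the convex hull of the values of $b\zeta$. The ratio of the density of $a+N_s$ to that of $N_s$ is, up to a factor bounded above and below on this hull, the exponential of a linear function of $a$. A linear function is maximized at a vertex. Hence, for $a$ in the hull, the density of $a+N_s$ is at most $C'$ times that of $z_s$.

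Symmetric 3-tensors are spanned by the cubes of a fixed set of at most four unit vectors $u$. Dividing by the density of $z_s$ in (16), we therefore get
$$\frac d{ds}Ef(z_s)=\sum_uE\,\beta_{s,u}(z_s)\,\partial_u^3f(z_s),\qquad|\beta_{s,u}|\le C'.\tag{17}$$
When $\zeta$ is a fair sign there is a single direction, and $E\beta_{s,u}(z_s)=0$ because $E\zeta=E\zeta^3=0$.

For (a), take independent copies $z_{s,j}$ and independent standard normal $g_j\in R^2$. Put $Y_s=(z_{s,j}+2^{-1/2}\sigma g_j)_{j\le n}$. Then $Y_0$ is centered Gaussian and $Y_1$ has the law of $(\zeta_j+\sigma\gamma_j)_j$.

For each $u$, apply Lemma 4(a) to the corresponding admissible set, and put $g^u=(\langle u,g_j\rangle)_j$. Apply (17) in each coordinate, substitute (10), and integrate by parts twice in $g^u$. This gives (14) with
$$V_s=\frac2{\sigma^2}\sum_u\sum_{j,l}\beta_{s,u}(z_{s,j})\big(\langle g^u,A_{jl}g^u\rangle-\operatorname{tr}A_{jl}\big)\,(h_{jl}-h_{j,l-1})\otimes u,$$
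where the $h_{jl}$ and $A_{jl}$ depend on $u$.

The inner product of $V_s$ with $(\Phi_j(x))_j$ is a sum of at most four terms $2\sigma^{-2}(\langle g^u,Bg^u\rangle-\operatorname{tr}B)$. Each $B$ is independent of $g^u$ and is as in Lemma 4, with coefficients bounded by $C'$. Diagonalization gives, for symmetric $B$,
$$E\exp\{\lambda(\langle\gamma,B\gamma\rangle-\operatorname{tr}B)\}\le\exp(2\lambda^2\|B\|_F^2)\qquad(|\lambda|\,\|B\|\le\tfrac14).\tag{18}$$
Part (a) follows from Lemma 4(a), (18), Hölder's inequality and (15).

For (b), make the same construction in $R^J$, using Lemma 4(b). This is possible because $h_{jl}\in R^J$ for $j\in J$. Now $B=\sum_J\beta_jB_j(\theta)$ has independent, centered, bounded coefficients, and $\sum_J\|B_j(\theta)\|_F^2\le C$. Thus $E\|B\|_F^2\le C'$. The bounded differences inequality gives $E\exp(\|B\|_F^2/C')\le2$, after enlarging $C'$. Apply (18) conditionally on $B$, and then (15). ∎

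**PROOF OF LEMMA 1.** The signs are converted in stages, and those already converted supply the Gaussian term needed in Lemma 2(b).

We prove a stronger statement by induction on $n$, with absolute constants $a,b>0$. There are a vector of fair signs $\epsilon$ and vectors $U\sim N(0,I/4)$, $R\sim N(0,3I/4)$, with $U$ and $R$ independent of each other, such that
$$E\big[e^{\lambda\langle\theta,\epsilon-U-R\rangle}f(U)\big]\le(2n)^{b\lambda^2}\|f(U)\|_2\tag{19}$$
for all $\theta\in\Theta$, $|\lambda|\le a$ and $f\ge0$. The lemma is the case $f=1$. For $n<8$, take all three vectors independent and use the Cauchy–Schwarz inequality. Let $n\ge8$ and $\sigma=1/16$.

*Choice of the last stage.* Lemma 3, with equal weights and $m=n/16$, gives an $M$ with $\|M\|_F^2\le n/8$ and $|\theta-M^T\theta|^2\le32$ on $\Theta$. Write $M^T=M'+M''$ with $\operatorname{rank}M'\le n/2$ and $\|M''\|\le\frac12$. Every $\theta\in\Theta$ is then within distance 12 of the range of $(I-M'')^{-1}M'$. Let $\Pi$ project onto the orthogonal complement of this range. Then $\operatorname{rank}\Pi\ge n/2$ and $|\Pi\theta|\le12$.

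We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form given by Spielman and Srivastava (2012). For an orthogonal projection $\Pi$ of rank $r$ in $R^n$, it provides $\lfloor r/4\rfloor$ coordinates such that $|\Pi v|^2\ge r|v|^2/(4n)$ for all $v$ supported on them. Keep $\lfloor n/8\rfloor$ of these coordinates and apply Lemma 2(b) to them. We get a set $J$ with $n/32\le|J|\le n/8$ and $\|\Pi_{JJ}^{-1}\|\le8$.

Let $O$ be the complement of $J$ and put $H^T=-\Pi_{JJ}^{-1}\Pi_{JO}$. Then
$$\|H\|\le8,\qquad|\theta_J-H^T\theta_O|=|\Pi_{JJ}^{-1}(\Pi\theta)_J|\le96.\tag{20}$$

*The coupling.* Let $\epsilon_O,U_O,R_O$ be given by the induction hypothesis on $O$. Carry out the following steps, each with fresh randomness.

1. Since $\sigma\|H\|\le\frac12$, we can write $U_O=\sigma Hg+W$, with $g$ standard normal in $R^J$ and $W$ an independent Gaussian vector. Draw $(g,W)$ from its conditional law given $U_O$.
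2. Draw new signs $\epsilon_J$ and put $y=\epsilon_J+\sigma g$. Draw $\tilde y$ given $y$ by Lemma 2(b).
3. Given $\tilde y$, draw a decomposition $\tilde y=\sigma\tilde g+U_J+R_J$, where $\tilde g,U_J,R_J$ are independent centered normal vectors with covariances $I$, $I/4$, $3I/4$.

Set $\epsilon=(\epsilon_O,\epsilon_J)$, $U=(\sigma H\tilde g+W,\,U_J)$ and $R=(R_O,R_J)$. These have the required laws, since $W,\tilde g,U_J,R_J,R_O$ are independent. Moreover
$$\langle\theta,\epsilon-U-R\rangle=\langle\theta_O,\epsilon_O-U_O-R_O\rangle+D,$$
$$D=\langle\theta_J,y-\tilde y\rangle-\sigma\langle\theta_J-H^T\theta_O,\ g-\tilde g\rangle .$$
We have $ED=0$. By Lemma 2(b) and (20), $Ee^{|D|/C}\le C$.

*Decoupling from the earlier stages.* For a random variable $\eta$, define an operator between $L^2$ spaces by
$$\mathcal A_\eta k=E[\eta\,k(\tilde g,U_J)\mid g].$$
The squared correlation between corresponding coordinates of $\tilde y$ and $\sigma\tilde g+U_J$ is $(\sigma^2+\frac14)/(\sigma^2+1)<\frac13$. Nelson's (1973) theorem says that Gaussian conditional expectation with squared correlation at most $(p-1)/(q-1)$ contracts $L^p$ into $L^q$. Also, $g$ and $(\tilde g,U_J)$ are conditionally independent given $\tilde y$. Hence $\|\mathcal A_1k\|_2\le\|k\|_{4/3}$.

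Two applications of Hölder's inequality now give
$$\|\mathcal A_\eta k\|_2\le\big\|E[|\eta|^3\mid g]\big\|_2^{1/3}\,\big\|\mathcal A_1|k|^{3/2}\big\|_2^{2/3}\le\|\eta\|_6\|k\|_2.\tag{21}$$

Take $\eta=e^{\lambda D}$ with $|\lambda|\le a$ and $a$ small. Then $E\eta\le1+C\lambda^2$, and (21) applied to $\eta-1$ gives $\|\mathcal A_\eta-\mathcal A_1\|\le C|\lambda|$. Split both $L^2$ spaces into constants and centered functions. The operator $\mathcal A_1$ respects this splitting and has norm at most $3^{-1/2}$ on centered functions. The norms of the four blocks of $\mathcal A_\eta$ are therefore bounded by the entries of
$$\begin{pmatrix}1+C\lambda^2&C|\lambda|\\ C|\lambda|&3/4\end{pmatrix}.$$
Consequently $\|\mathcal A_\eta\|\le e^{C\lambda^2}$.

Put $f_1(U_O)=E[e^{\lambda D}f(U)\mid U_O]$. The vector $U_O$ is a function of $(g,W)$, and $W$ is independent of $(g,D,\tilde g,U_J)$. Applying the operator bound for each fixed $W$ gives
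$$\|f_1(U_O)\|_2\le e^{C\lambda^2}\|f(U)\|_2 .$$
Given $U_O$, the new variables are independent of $(\epsilon_O,R_O)$. The induction hypothesis, applied to $f_1$, thus bounds the left side of (19) by
$$(2|O|)^{b\lambda^2}e^{C\lambda^2}\|f(U)\|_2 .$$
Here $C$ does not depend on $b$. Since $|O|\le31n/32$, (19) follows for a large enough absolute $b$. This proves Lemma 1 and completes the proof of Theorem 1. ∎

## 3. Proofs of Theorems 2 and 3

We first bound the minors of orthants.

**LEMMA 5.** *For $y_1,\dots,y_k,x_1,\dots,x_k\in R^d$,*
$$|\det(I_{[y_a\le x_b]})|^{1/k}\le2e\ell,\qquad\ell=(1+\log_2k)^{d-1}.$$

**PROOF.** Order the indices $a$ by each coordinate of $y_a$, breaking ties arbitrarily. Call an intersection of dyadic segments of the orders $2,\dots,d$ a *cell*. Each index lies in at most $\ell$ cells. Each set $\{a:y_a\le x_b\}$ is a disjoint union of at most $\ell$ initial segments of cells, taken in the first order.

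For $s\ge1$, cut every cell along the first order into full pieces of size $\lceil s\rceil$ and a remainder. There are at most $k\ell/s$ full pieces. Each set above is a disjoint union of full pieces and at most $\ell s$ further indices. So the matrix differs from one of rank at most $k\ell/s$ by a matrix of squared Frobenius norm at most $k\ell s$.

Take $s=2k\ell/i$. The $i$th singular value $s_i$ then satisfies $(i/2)s_i^2\le2k^2\ell^2/i$, that is, $s_i\le2k\ell/i$. Multiplying gives $|\det|\le(2k\ell)^k/k!\le(2e\ell)^k$. ∎

**PROOF OF THEOREM 3.** Let $\nu_i$ be the sum of the laws of the $i$th coordinates of the $X_j$. Divide the $i$th axis into at most $n$ intervals $[t,t')$ whose interiors have $\nu_i$-mass at most 1. This divides $R^d$ into at most $n^d$ boxes. Let $T$ be the set of their lower corners. Both processes are taken to vanish where a coordinate is $-\infty$.

By Lemma 5, Theorem 1 applies on $T$ to $\xi_j=w_jI_{[X_j\le\cdot]}$, with $\Delta=C_d(\log2n)^{d-1}$. This gives (5) on $T$. Extend the coupling to the whole processes by conditional distributions.

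Fix a box with lower corner $x_0$. Let $N_0$ count the observations in the union of the $d$ open slabs determined by its sides. Then $Ee^{N_0}\le e^{(e-1)d}$, and $|Z_n(x)-Z_n(x_0)|\le N_0+d$ on the box.

For $x,x'$ in the box,
$$E(G_n(x)-G_n(x'))^2\le\sum_i\nu_i\big((x_i\wedge x_i',\,x_i\vee x_i']\big)\le d .$$
The covering numbers of the box in this metric are therefore at most $C_dr^{-2d}$ at radius $r\le1$. Dudley's entropy bound and Gaussian concentration give $E\exp\sup|G_n(x)-G_n(x_0)|\le C_d$, the supremum being over the box. A union bound over the boxes proves (5).

Inequality (6) is (5) for the independent vectors $(j,X_j)\in R^{d+1}$.

For an infinite sequence, apply (6) independently to the blocks $2^{2^{i-1}}<j\le2^{2^i}$, with $t=2^i$. By the Borel–Cantelli lemma the maximal error in block $i$ is $O(2^{i(d+1)})$ w.p. 1. Summing over the blocks up to the one containing $n$ gives the last assertion. ∎

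**PROOF OF THEOREM 2.** Relabel so that $|w_k|=w_{(k)}$, and assume $w_{(1)}>0$. For $i\ge0$ put $k_i=2^{2^i-1}$, and let $a_i=w_{(k_i)}$ when $k_i\le n$. Apply (5), with $d=1$, independently to the blocks $k_i\le k<k_{i+1}$.

The total error is stochastically at most $C\sum_ia_i(2^i+\eta_i)$, with independent standard exponential $\eta_i$. Since $\sum_{k_{i-1}\le k<k_i}1/k\ge2^{i-1}\log2$, we have $\sum_i2^ia_i\le C\Lambda(\mathbf w)$. Also
$$E\exp\Big\{\sum_i\frac{a_i\eta_i}{2a_0}\Big\}=\prod_i\Big(1-\frac{a_i}{2a_0}\Big)^{-1}\le\exp\Big\{\sum_i\frac{a_i}{a_0}\Big\}.$$
Markov's inequality gives (4).

For the converse, fix an integer $b$ such that the maximum of $b$ independent standard normal variables has mean at least 2. Put $N_l=b+\dots+b^l$, with $N_0=0$. For each $l\ge1$ with $N_l\le n$, assign the indices $N_{l-1}<k\le N_l$ to the $b^l$ half-open $b$-adic intervals $Q_k\subset[0,1)$ of generation $l$. Let $X_k$ be either endpoint of $Q_k$ with probability $\frac12$. Let all other observations be constant.

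Any coupling can be extended so that
$$G_n-Z_n=\tfrac12\sum_kw_{(k)}(\gamma_k-\epsilon_k)I_{Q_k},$$
where the $\gamma_k$ are independent standard normal and $|\epsilon_k|=1$. Descend from $[0,1)$, always choosing the subinterval with the largest $\gamma_k$. At each step this largest value is independent of the index chosen and has mean at least 2. Evaluating at a point of the last interval gives
$$E\sup_x|G_n(x)-Z_n(x)|\ge\tfrac12\sum_{l\ge1:\,N_l\le n}w_{(N_l)}.$$

If instead $X_1$ takes two equally likely values and the others are constant, the expected error is at least $\frac12w_{(1)}E(|\gamma|-1)^+$. Since $N_{l+1}/N_l\le b+1$, we have $\Lambda(\mathbf w)\le C(w_{(1)}+\sum_lw_{(N_l)})$. One of the two examples therefore gives the required bound. ∎

## 4. Remarks

Singh's statistic $D_n$ also takes a supremum over convex combinations of $Z_N(x-)$ and $Z_N(x)$. Uniform bounds pass to left limits and to convex combinations. For bounded weights, Theorem 3 thus shows that $D_n$ can be coupled to within $O((\log n)^2)$ of its Gaussian analogue w.p. 1, whatever the distributions.

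The role of determinants in Theorem 1 is intrinsic. Suppose $K=-K$ contains $k\le n$ vectors with a minor of absolute value $\delta^k$, and take these vectors, with fair signs, as summands. The sum has at most $2^k$ values. On the coordinates of the minor, the Gaussian density is at most $(2\pi)^{-k/2}\delta^{-k}$. Under every coupling, therefore,
$$P\big[\max_x|S(x)-G(x)|\le\delta/4\big]\le(2\pi)^{-k/2}<\tfrac12 .$$
For compact symmetric $K$ and $n\ge|T|$, put $\Delta=\max_k\delta_k(K)$. The best expected uniform error, in the worst case over sums of at most $n$ terms, then lies between $\Delta/8$ and $C\Delta\log2n$. The example in Theorem 2 with unit weights shows that the logarithm cannot be removed in general.

This $\Delta$ is the determinant bound of Lovász, Spencer and Vesztergombi (1986), who showed that it is at most twice the hereditary discrepancy. Discrepancy methods were used for lower bounds in strong approximation by Beck (1985). The cutting argument in Lemma 5 is standard in that subject, and related singular value bounds appear in Larsen (2019).

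For partial sums, the theorem of Komlós, Major and Tusnády was extended to non-identical distributions by Sakhanenko (1984) and to vectors by Zaitsev (1998). Those results allow unbounded summands, which Theorem 1 does not. Chatterjee (2012) approached the random walk theorem by Stein's method. Bounding transport along a Gaussian interpolation, as in (15), follows Ledoux, Nourdin and Peccati (2015) and Bonis (2020). The log-determinant estimate in Lemma 3 is akin to the potential argument of online least squares.

We do not know the best exponent of the logarithm in (5) for $d\ge2$, or in (6) for any $d$. The couplings come from fixed point and compactness arguments, and we have no explicit construction.
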